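# Deep ReLU neural network approximation of parametric elliptic PDEs uniformly in the contrast

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the Dirichlet problem $-\operatorname{div}(e^b\nabla u)=f$ on the unit cube of $\mathbb R^d$, $d\ge2$, with a fixed $f\in L_2$. Let $b$ take arbitrary values $y\in\mathbb R^N$ on the $N$ cells of a uniform dyadic grid. We construct a deep ReLU neural network of size $O(N^3\log^c(N/\varepsilon))$ whose $O(N\log^c(N/\varepsilon))$ outputs, combined with fixed spatial functions, approximate $e^{\min y}u(y)$ in $H_0^1$ within $\varepsilon$, uniformly on the whole of $\mathbb R^N$. The contrast is unrestricted, and checkerboard configurations are included.

For $b$ with Hölder seminorm $K$ of order $\alpha$, networks of size $n$ have error $O((1+K)n^{-\alpha/d}\log^c n)$ relative to the a priori bound on the solution, once $n$ exceeds a constant times a power of $1+K$. Among methods using point values of $b$, this is sharp up to the logarithm. For multilevel expansions of $b$, the same rate holds for the normalized error, capped at one, under every law of the parameters that satisfies a polynomial moment condition.

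## 1 Introduction

This paper shows that deep ReLU neural networks can approximate the solution of a diffusion equation uniformly on an unbounded set of log-coefficients, with a size that does not depend on the contrast $\sup a/\inf a$ of the coefficient $a$.

Expression rates for parametric PDEs are usually derived from generalized polynomial chaos (gpc) expansions or from reduced bases. For affine inputs this was done by Schwab and Zech [18] and by Kutyniok, Petersen, Raslan and Schneider [11]; for analytic coefficients see [14]. These works assume uniform ellipticity. Dũng, Nguyen and Pham [6] treated lognormal inputs by emulating Hermite polynomials on a large cube and cutting them off outside it, using the summability results of [3]. Further results for Gaussian inputs are in [13, 15, 19]. They are mean-square estimates whose constants involve exponential moments of the log-coefficient. Thus high contrast is either excluded or discarded as a rare event.

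Let $D=(0,1)^d$, $d\ge2$, and $V=H_0^1(D)$ with $\|v\|_V=\|\nabla v\|_{L_2}$. Fix $f$ with $\|f\|_{L_2(D)}\le1$. Denote by $u_a\in V$ the weak solution of
$$-\operatorname{div}(a\nabla u)=f\ \text{ in } D,\qquad u|_{\partial D}=0, \tag{1.1}$$
and put $u(b):=u_{e^b}$. The Lax–Milgram lemma gives $\|u(b)\|_V\le e^{-\inf b}$. We measure errors relative to this bound:
$$\operatorname{err}(b,\tilde u):=e^{\inf b}\,\|u(b)-\tilde u\|_V .$$
Our approximants have the form
$$\Phi(y)=e^{-\phi_0(y)}\sum_{i=1}^J v_i\,\phi_i(y),\qquad v_i\in V, \tag{1.2}$$
where $\boldsymbol\phi=(\phi_i)_{i=0}^J$ is a ReLU network. This is the form used in [6], apart from one scalar factor. Such a factor is unavoidable, since $u(b+t)=e^{-t}u(b)$ while ReLU networks grow at most linearly.

Our main results are the following.

**Approximation on the whole parameter space** (Theorem 4.1). Let $b$ take the values $y\in\mathbb R^N$ on the cells of a uniform dyadic grid. We construct a network with
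$$\sup_{y\in\mathbb R^N}\operatorname{err}(b,\Phi(y))\le\varepsilon,\qquad \operatorname{size}(\boldsymbol\phi)\le CN^3\log^c\frac{2N}{\varepsilon},\qquad J\le CN\log^c\frac{2N}{\varepsilon},$$
where $C,c$ depend only on $d$. For $f=1$ the same holds for the true relative error. By comparison, best $n$-term Hermite approximation of the normalized solution has no rate better than $n^{-1/2}$ uniformly in the variance (Proposition 4.2).

**Optimal rate for Hölder inputs** (Theorem 4.3). If $b$ has Hölder seminorm $K$ of order $\alpha>0$, a network of size $n$ that reads point values of $b$ has error at most $C(1+K)n^{-\alpha/d}\log^cn$, once $n$ exceeds a constant times a power of $1+K$. The contrast may be exponential in $K$. Arbitrary jumps across a fixed dyadic grid are also allowed. For $K\ge1$ and methods using point values, the bound is sharp in both $n$ and $K$, up to the logarithm.

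**Independence of the distribution** (Theorem 4.4). For multilevel expansions $b=\sum_jy_j\psi_j$, the rate obtained in [6] in Gaussian mean square holds pointwise in $y$. One network therefore serves dependent and heavy-tailed parameters, under a polynomial moment condition and for the error capped at one. In the Gaussian case the constant is polynomial in the variance.

The closest earlier work on unbounded contrast is that of Cohen, Dahmen, Dolbeault and Somacal [5], who study linear spaces of dimension $J$ for piecewise constant coefficients. For Lipschitz partitions they prove uniform convergence without a rate. For disjoint inclusions they obtain the error $\exp(-cJ^\beta)$ with $\beta$ of order $1/N$. Our bound on $J$ is free of this curse of dimensionality and covers cells that touch. To our knowledge it is new even as a statement about Kolmogorov widths. For bounded contrast see [2].

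Touching cells are the main difficulty. Where they meet in a checkerboard pattern, the singular exponents of the solution tend to zero as the contrast grows [10]. We prove that the coefficient can nevertheless be truncated at a polynomial level (Lemma 3.2). This truncation is a piecewise linear operation on $y$, so a ReLU network performs it exactly. It takes the place of the cut-off in [6].

The results have some limitations. The domain and the cells are cubes. The networks depend on $f$ and, as in [6], the spatial functions $v_i$ are not approximated. The exponents $c$ are large, and we do not claim that the power $N^3$ is optimal.

Section 2 collects the facts on networks that we need. Section 3 treats piecewise polynomial inputs and contains the main theorem. Section 4 gives the applications.

**Notation.** $\mathcal Q_j$ is the set of open dyadic cubes of side $2^{-j}$ in $D$. Fix $r\in\mathbb N_0$. Let $\mathcal S_j$ be the space of functions that are polynomials of coordinate degree at most $r$ on each cube of $\mathcal Q_j$. In each cube we fix a tensor grid of $(r+1)^d$ equispaced interior *nodes*, and $\lambda\ge1$ denotes its Lebesgue constant. The element of $\mathcal S_j$ with nodal values $y$ is $b_y$.

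We put $H=L_2(D)^d$, with norm $\|\cdot\|$, and $\|F\|_a=\|\sqrt aF\|$. Infima, suprema and oscillations are essential ones. Unless stated otherwise, $C$ and $c$ are positive constants depending only on $d$ and $r$.

## 2 Deep ReLU neural networks

We use the architecture of [6, 20], in which a layer may be connected to all earlier layers.

**Definition 2.1.** A ReLU network maps an input $z^0$ to an output $z^l$ through
$$z^i=\big(A_i(z^0,\dots,z^{i-1})\big)_+\quad(0<i<l),\qquad z^l=A_l(z^0,\dots,z^{l-1}),$$
where the $A_i$ are affine maps and $t_+=\max(t,0)$ acts componentwise. Its *depth* is $l$. Its *size* is the number of nonzero coefficients of the $A_i$.

Since $t=t_+-(-t)_+$ and $\min(s,t)=s-(s-t)_+$, the minimum of $n$ numbers is computed exactly with size $O(n)$ and depth $O(\log 2n)$.

**Definition 2.2.** A *program* consists of finitely many stages. Each stage computes new quantities, each of which is either an affine combination of the inputs and the quantities from earlier stages, or a product of two of them. The *cost* is the number of nonzero coefficients plus the number of products.

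**Lemma 2.3.** *Consider a program with $\Delta$ stages and cost $W$. Suppose that its coefficients, inputs and quantities are bounded by $M\ge2$ on a given set of inputs. For $0<\varepsilon<1$ there is a ReLU network that reproduces each output within $\varepsilon$ on this set, with size at most $CW\Delta\log(MW/\varepsilon)$ and depth at most $C\Delta^2\log(MW/\varepsilon)$.*

*Proof.* By [20, Proposition 3], a network of size and depth $O(\log(M/\xi))$ approximates multiplication on $[-M-1,M+1]^2$ within $\xi$. Use it for every product, and realize the affine combinations exactly. If all errors are at most $e\le1$ before a stage, they are at most $3MWe+\xi$ after it. Hence $\xi=\varepsilon(4MW)^{-\Delta}$ suffices. ∎

## 3 Approximation for piecewise polynomial inputs

Throughout this section,
$$0\le\ell\le k,\qquad h=2^{-k},\qquad N=2^{dk},\qquad m=2^{d\ell}.$$

### 3.1 Approximation by truncations of the diffusion coefficient

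Call $a$ *regular* if $a=\omega e^p$, where $\omega\ge1$ is constant on each cube of $\mathcal Q_k$, and $p\in\mathcal S_k$ satisfies $0\le p\le2\lambda$. Markov's inequality gives
$$|\partial^\beta a|\le C_\beta h^{-|\beta|}a\quad\text{inside each cube.} \tag{3.1}$$
We first show that the most conductive cells carry little energy, whatever their arrangement.

**Lemma 3.1.** *There is $\theta=\theta(d,r)>0$ with the following property. Let $a=\omega e^p$ be regular, with $\omega\le t$ on $D$ and $\omega=t$ on $Q\in\mathcal Q_k$. Let $f$ be a sine polynomial of coordinate degree at most $R\ge1$, with $\|f\|_{L_2}\le1$. Then*
$$\int_Qa|\nabla u_a|^2\le C(R/h)^Ct^{-\theta}.$$

*Proof.* Write $u=u_a$ and $\mathcal E(U)=\int_Ua|\nabla u|^2$. Since $a\ge1$, we have $\mathcal E(D)\le1$. Reflect $u$ and $f$ oddly and $a$ evenly across the faces of $D$. The equation then holds on the torus $\mathbb T^d=(\mathbb R/2\mathbb Z)^d$. Fix $0<\eta\le h/4$. The letter $P$ stands for quantities bounded by $C(R/\eta)^C$.

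**Step 1. Energy between two levels.** Let $I$ be a compact interval and $\Theta$ the nearest-point projection of $\mathbb R$ onto $I$. Testing (1.1) with $\Theta(u)-\Theta(0)$ gives
$$\mathcal E(\{x\in D:u(x)\in I\})\le|I|\,\|f\|_{L_1}\le|I|. \tag{3.2}$$
It therefore suffices to show that $u$ is nearly constant on $Q$ outside a set of small energy.

**Step 2. Planar slices.** Write $x=(x_1,x_2,x')$ and $Q=S\times Q'$, where $S$ is a square. Let $Q'_\eta$ consist of the points of $Q'$ at distance at least $\eta$ from $\partial Q'$. We claim that for $x'\in Q'_\eta$,
$$\int_{\mathbb T^2}a\,|\nabla\partial_{x'}^\beta u|^2(\cdot,x')\le P,\qquad|\beta|\le1. \tag{3.3}$$
For $d=2$ there is no variable $x'$, and this is the energy bound.

For $d\ge3$, the coefficient is smooth in $x'$ on $\mathbb T^2\times Q'$. Differentiate the equation by $\partial^\beta=\partial_{x'}^\beta$, $\beta\ne0$, as justified by difference quotients. Test with $\zeta^2\partial^\beta u$, where $\zeta\in C_c^\infty(Q')$. By (3.1),
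$$\int a\zeta^2|\nabla\partial^\beta u|^2\le C\int a|\nabla\zeta|^2|\partial^\beta u|^2+C\int\zeta^2|\partial^\beta f\,\partial^\beta u|+C\sum_{\beta'<\beta}h^{-2|\beta-\beta'|}\int a\zeta^2|\nabla\partial^{\beta'}u|^2 .$$
The function $\partial^\beta u$ is a component of $\nabla\partial^{\beta'}u$ for some $\beta'<\beta$. Induction over nested boxes therefore gives
$$\int_{\mathbb T^2\times Q'_\eta}a|\nabla\partial^\beta u|^2\le P,\qquad|\beta|\le d+1.$$
On this set $a$ is comparable to $\omega$, which does not depend on $x'$. The Sobolev embedding in $x'$, for functions with values in $L_2(\mathbb T^2)$, yields (3.3).

**Step 3. Oscillation on $S\times Q'_\eta$.** For almost every $x'\in Q'_\eta$, the slice $w=u(\cdot,x')$ solves the planar equation $-\operatorname{div}(a\nabla w)=g$ with $g=f+\operatorname{div}_{x'}(a\nabla_{x'}u)$. By (3.1) and (3.3),
$$\|g\|_{L_2(\mathbb T^2)}\le Pt^{1/2},\qquad\|\nabla w\|_{L_2(\mathbb T^2)}\le P,\qquad\|\nabla u(\cdot,x')\|_{L_2(S)}\le Pt^{-1/2}. \tag{3.4}$$

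Put $T=t^{1/3}$, and consider discs $B_\varrho$ with a fixed centre in $S$. The Cauchy–Schwarz inequality on circles gives
$$\int_{e^{-2T}}^{e^{-T}}\big(\operatorname{osc}_{\partial B_\varrho}w\big)^2\,\frac{d\varrho}{\varrho}\le2\pi\|\nabla w\|^2_{L_2(\mathbb T^2)} .$$
Hence $\operatorname{osc}_{\partial B_\varrho}w\le PT^{-1/2}$ for some $\varrho\in[e^{-2T},e^{-T}]$. This is the Courant–Lebesgue argument. Stampacchia's maximum principle (cf. [7, Theorem 8.16]) gives
$$\operatorname{osc}_{B_\varrho}w\le\operatorname{osc}_{\partial B_\varrho}w+C\varrho\|g\|_{L_2},$$
with a constant that uses only $a\ge1$. Indeed, for $s\ge\max_{\partial B_\varrho}w$, testing with $(w-s)_+$ shows that $\Psi(s)=\int_{B_\varrho}(w-s)_+$ satisfies $\Psi\le C\|g\|_{L_2}|\Psi'|^{3/2}$. Integrating this inequality bounds $\sup w$, and $\inf w$ is treated in the same way.

Bisect $S$ repeatedly, at most $4T$ times, to obtain squares of side at most $e^{-2T}$. On each of them the oscillation of $w$ is at most $P(T^{-1/2}+e^{-T}t^{1/2})$. By the planar Poincaré inequality, the means of $w$ over a square and over one of its quarters differ by at most $C\|\nabla w\|_{L_2(S)}$. Let $\bar w(x')$ be the mean of $w$ over $S$. Then, almost everywhere on $S$,
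$$|w-\bar w(x')|\le P\big(T^{-1/2}+e^{-T}t^{1/2}+Tt^{-1/2}\big)\le Pt^{-1/6}.$$
The last bound in (3.4) also gives $|\nabla\bar w|\le Pt^{-1/2}$ on $Q'_\eta$. Thus $u$ has oscillation at most $Pt^{-1/6}$ on $S\times Q'_\eta$, and (3.2) implies
$$\mathcal E(S\times Q'_\eta)\le Pt^{-1/6}. \tag{3.5}$$
The same holds for every pair of coordinates in place of $(x_1,x_2)$.

**Step 4. Faces of codimension three.** At a point of $Q$ not covered by these sets, three coordinates lie within $\eta$ of grid values. This requires $d\ge3$. Let $\bar x\in\mathbb R^3$ be these three coordinates minus the grid values, and put
$$\rho=(|\bar x|^2+\eta^2)^{1/2},\qquad X=\chi(\bar x)\rho^{-1/2}\bar x .$$
Here $\chi$ is a smooth cut-off supported in $|\bar x|<h$, equal to one on $|\bar x|\le h/2$, with $|\nabla\chi|\le C/h$. The other $d-3$ components of $X$ are zero.

The flow of $X$ preserves every grid cube, and $u$ minimizes $\int_{\mathbb T^d}(a|\nabla v|^2-2fv)$. Composing $u$ with the flow and differentiating gives the Rellich identity
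$$\int\Big((a\operatorname{div}X+X\cdot\nabla a)|\nabla u|^2-2a\,\nabla u\cdot DX\nabla u\Big)=-2\int f\,X\cdot\nabla u ,$$
where $\nabla a$ is taken inside the cubes.

On $|\bar x|\le h/2$ we have $\operatorname{div}X\ge\frac52\rho^{-1/2}$ and $DX\le\rho^{-1/2}I$. Elsewhere $|DX|\le Ch^{-1/2}$. Moreover $|X|\le h^{1/2}$, so $|X\cdot\nabla a|\le Ch^{-1/2}a$. Consequently
$$\int_{|\bar x|\le h/2}\rho^{-1/2}a|\nabla u|^2\le Ch^{-1/2},\qquad\text{and so}\qquad\mathcal E(\{|\bar x|\le\sqrt3\eta\})\le C(\eta/h)^{1/2}.$$

Together with (3.5), this gives, for some $C_0\ge1$,
$$\mathcal E(Q)\le C(R/\eta)^{C_0}t^{-1/6}+C(\eta/h)^{1/2}.$$
The choice $\eta=\frac h4t^{-1/(12C_0)}$ completes the proof. ∎

**Lemma 3.2.** *Let $a=\omega e^p$ be regular, let $\kappa\ge1$, and put $a_\kappa=\min(\omega,\kappa)e^p$. For every $f$ with $\|f\|_{L_2}\le1$,*
$$\|u_a-u_{a_\kappa}\|_V\le CN^C\kappa^{-c}.$$

*Proof.* First let $f$ be as in Lemma 3.1, and put $\Psi(t)=\int_Dfu_{a_t}$. This function is continuous and piecewise smooth, and it equals $\int_Dfu_a$ for large $t$. Lemma 3.1, applied to $a_t$, gives
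$$-\Psi'(t)=\frac1t\int_{\{\omega>t\}}a_t|\nabla u_{a_t}|^2\le C(NR)^Ct^{-1-\theta}.$$
Since $1\le a_\kappa\le a$,
$$\|u_a-u_{a_\kappa}\|_V^2\le\int_Da_\kappa|\nabla(u_a-u_{a_\kappa})|^2\le\Psi(\kappa)-\Psi(\infty)\le C(NR)^C\kappa^{-\theta}.$$
For general $f$, truncate its sine series at degree $R$. This changes $f$ by at most $1/R$ in $V'$, and hence changes each of the two solutions by at most $1/R$ in $V$. Take $R$ to be a sufficiently small power of $\kappa$. ∎

### 3.2 Approximation by local spaces

In this subsection $L\ge\max(1,\log N)$, $1\le\Lambda\le CL$, and $\delta=e^{-\Gamma L}$. The constant $\Gamma\ge1$ will be fixed later. A quantity is *polylogarithmic* if it is at most $C_\Gamma L^c$. In bounds written as $e^{CL}$, the constant $C$ does not depend on $\Gamma$.

For $j\le k$, let $\mathcal A_j$ be the set of coefficients $e^b$ such that $b\in\mathcal S_j$, $0\le b\le\Lambda$, and $b$ has oscillation at most $2\lambda$ on each cube of $\mathcal Q_j$. For $\tau\in\mathcal Q_j$, let $\tau^*\subset D$ be the open box formed by $\tau$ and the cubes of $\mathcal Q_j$ that touch it.

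A *local space of level $j$* is a sum $Z=\bigoplus_{\tau\in\mathcal Q_j}Z_\tau$ of subspaces $Z_\tau\subset L_2(\tau)^d$ of polylogarithmic dimension. Coordinates in $Z$ refer to orthonormal bases of the $Z_\tau$. The orthogonal projection onto $Z$ is $\Pi_Z$.

For a closed subspace $X\subset H$ and $F\in H$, define $G_a^XF\in X$ by
$$\langle aG_a^XF,E\rangle=\langle F,E\rangle\qquad\text{for all }E\in X.$$
For $a\ge1$ the operator $G_a^X$ is self-adjoint, with norm at most one. We write $G_a$ when $X=\nabla V$, and $G_{a,\tau}$ when $X=\nabla H_0^1(\tau^*)$. The map $F\mapsto G_a(aF)$ is the orthogonal projection onto $\nabla V$ for the norm $\|\cdot\|_a$.

**Lemma 3.3.** *Let $s\le C$. Let $g$ be a Banach-space-valued holomorphic function, bounded by $e^{CL}$, on*
$$\{z\in\mathbb C^s:\operatorname{dist}(z_i,[0,\Lambda])<1/\lambda\ \text{ for all }i\}.$$
*Then $g$ is approximated on $[0,\Lambda]^s$ within $\delta$ by a sum $\sum_\nu T_\nu(z)g_\nu$ with $\|g_\nu\|\le e^{CL}$. Here the $T_\nu$ are tensor Chebyshev polynomials of $[0,\Lambda]^s$, and their number and degrees are polylogarithmic.*

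*Proof.* The domain contains the product of the Bernstein ellipses of $[0,\Lambda]$ with parameter $\varrho=1+1/(\lambda\Lambda)$. Hence the Chebyshev coefficients satisfy $\|g_\nu\|\le2^se^{CL}\varrho^{-|\nu|}$. Truncate the series at coordinate degree $C_\Gamma L^2$. ∎

If $X\subset L_2(\tau^*)^d$, the lemma applies to $G_a^X$ and to $G_a^X(a\,\cdot)$, as functions of the at most $3^d(r+1)^d$ nodal values $z$ of $\log a$ on $\tau^*$. Indeed, on the complex domain we have $|\operatorname{Im}b_z|\le1$ and $|\operatorname{Re}b_z|\le\lambda\Lambda+1$, so the complex Lax–Milgram lemma applies.

The next lemma is in the spirit of [1, 4]. Its decay argument, with vanishing means and bubble corrections, comes from numerical homogenization [9, 12, 17].

**Lemma 3.4.** *For each $j\le k$ there is a local space $Y^j$ of level $j$ with the following property. If $a\in\mathcal A_j$, $\tau\in\mathcal Q_j$, and $w\in V$ satisfies $\operatorname{div}(a\nabla w)=0$ in $\tau^*$, then*
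$$\operatorname{dist}(1_\tau\nabla w,Y^j_\tau)\le\delta\|w\|_V.$$

*Proof.* Divide each cube of $\tau^*$ into $n_0^d$ subcubes $q$ of side $s=2^{-j}/n_0$. Let $\chi_q\in C_c^\infty(q)$ be a rescaled copy of a fixed function of mean one. Let $W_0$ consist of the functions in $H^1(\tau^*)$ that vanish on $\partial D\cap\partial\tau^*$ and have mean zero on every $q$. For $v\in W_0$,
$$\|v\|_{L_2(q)}\le Cs\|\nabla v\|_{L_2(q)}. \tag{3.6}$$
In particular, $X=\nabla W_0$ is closed.

Let $e$ be the projection of $w|_{\tau^*}$ onto $W_0$ with respect to $\int a\nabla u\cdot\nabla v$, and put $\psi=w-e$. Then $\|\nabla e\|_a\le e^{\Lambda/2}\|w\|_V$, and
$$\int a\nabla e\cdot\nabla v=0\qquad\text{for }v\in W_0\cap H_0^1(\tau^*). \tag{3.7}$$

Let $\Omega_i$ be the union of $\tau$ and the first $i$ layers of subcubes around it, and put $e_i=\int_{\Omega_i}a|\nabla e|^2$. For $i<n_0$, test (3.7) with
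$$v=\zeta e-\sum_{q\subset\Omega_{i+1}\setminus\Omega_i}(\operatorname{mean}_q\zeta e)\,\chi_q,\qquad\zeta=\big(1-\operatorname{dist}_\infty(\cdot,\Omega_i)/s\big)_+ .$$
We have $v=e$ on $\Omega_i$ and $v=0$ outside $\Omega_{i+1}$. On each remaining subcube, (3.6) gives $\|\nabla v\|_{L_2(q)}\le C\|\nabla e\|_{L_2(q)}$. Since $a$ varies by at most the factor $e^{2\lambda}$ on each $q$, we obtain
$$e_i\le C(e_{i+1}-e_i),$$
with $C$ independent of the contrast. Thus $e_0\le(C/(C+1))^{n_0}e_{n_0}$. For $n_0=\lceil C_\Gamma L\rceil$ this gives $\|\nabla e\|_{L_2(\tau)}\le\frac\delta2\|w\|_V$.

It remains to approximate $\nabla\psi$. Put $g=\sum_q(\operatorname{mean}_qw)\nabla\chi_q$. Then $\nabla w-g\in X$ on $\tau^*$, and therefore
$$\nabla\psi=g-G_a^X(ag),\qquad\|g\|\le Cs^{-1}\|w\|_V .$$
The field $g$ lies in a fixed space of dimension at most $(3n_0)^d$. Apply Lemma 3.3, with a larger $\Gamma$, to the operator $I-G_a^X(a\,\cdot)$. Let $Y_\tau^j$ be spanned by the restrictions to $\tau$ of the images of the $\nabla\chi_q$ under the resulting coefficient operators. Then $1_\tau\nabla\psi$ is within $\frac\delta2\|w\|_V$ of $Y^j_\tau$. ∎

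**Lemma 3.5.** *For every local space $Y$ of level $j\le k$ there is a local space $Z$ of level $j$ such that*
$$\|(I-\Pi_Z)G_aF\|\le\delta\|F\|\qquad\text{for all }a\in\mathcal A_j,\ F\in Y.$$

*Proof.* Fix $\tau\in\mathcal Q_j$ and write $G_aF=G_{a,\tau}F+\nabla w$. Then $\|w\|_V\le2\|F\|$ and $\operatorname{div}(a\nabla w)=0$ in $\tau^*$, so Lemma 3.4 applies to $w$.

The field $G_{a,\tau}F$ depends only on $1_{\tau^*}F$, which lies in a space of polylogarithmic dimension. By Lemma 3.3, $G_{a,\tau}F$ is within $\delta\|F\|$ of a space of polylogarithmic dimension that does not depend on $a$ or $F$. Let $Z_\tau$ be the sum of $Y_\tau^j$ and the restriction of this space to $\tau$.

The total error is at most $3\sqrt N\delta\|F\|$. Carrying out the construction with a larger $\Gamma$ removes the factor $3\sqrt N$. ∎

We now evaluate the solution operator for a coefficient that is constant on the coarse cubes. The recursion is modelled on the upward pass of the fast multipole method [8]. Inversion by repeated squaring was used for ReLU networks in [11].

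**Lemma 3.6.** *Let $Z$ and $Z'$ be local spaces of level $k$. There is a program with the following properties.*

*(i) Its inputs are the coordinates of $F\in Z'$ and the values $\log a_0|_\tau\in[0,\Lambda]$ of a coefficient $a_0$ that is constant on each $\tau\in\mathcal Q_\ell$.*

*(ii) Its outputs are the coordinates of a field $\tilde GF\in Z$ with $\|\tilde GF-\Pi_ZG_{a_0}F\|\le e^{CL}\delta\|F\|$.*

*(iii) It has polylogarithmically many stages, and its cost is $N+m^3$ times a polylogarithmic factor.*

*(iv) Its coefficients and quantities are bounded by $e^{CL}(1+\|F\|)$ times a polylogarithmic factor.*

*Proof.* Write $G=G_{a_0}$, $G_\tau=G_{a_0,\tau}$ and $\Pi_j=\Pi_{Y^j}$. Note that $a_0\in\mathcal A_j$ for $\ell\le j\le k$.

**Step 1. Decomposition.** For $\tau\in\mathcal Q_j$ and any $E\in H$, Lemma 3.4 applies to the gradient $(G-G_\tau)E$. Hence $\|(I-\Pi_j)1_\tau(G-G_\tau)\|\le2\delta$. Taking adjoints and summing over $\tau$ gives
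$$\|G-G\Pi_j-B_j\|\le2N\delta,\qquad B_j:=\sum_{\tau\in\mathcal Q_j}G_\tau1_\tau(I-\Pi_j).$$
Put $F_{k+1}=F$ and $F_j=\Pi_jF_{j+1}$ for $j=k,\dots,\ell$. Then $\|F_j\|\le\|F\|$ and
$$\Big\|GF-\sum_{j=\ell}^kB_jF_{j+1}-GF_\ell\Big\|\le2(k+1)N\delta\|F\|. \tag{3.8}$$

**Step 2. Local terms.** For $\tau\in\mathcal Q_j$, the field $1_\tau F_{j+1}$ has polylogarithmically many coordinates. Those of $1_\tau F_j$ are obtained from them by a fixed matrix.

Replace $G_\tau$ by its approximation $\sum_\nu T_\nu G_{\tau,\nu}$ from Lemma 3.3. The values $T_\nu\in[-1,1]$ are computed by the three-term recurrence and multiplication. The fixed matrix of $\Pi_ZG_{\tau,\nu}1_\tau(I-\Pi_j)$ has polylogarithmically many columns. Its number of nonzero rows is $2^{d(k-j)}$ times a polylogarithmic factor.

Each level therefore costs $N$ times a polylogarithmic factor, and contributes an error of at most $N\delta\|F\|$.

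**Step 3. The coarse term.** Let $Z^c$ be the space given by Lemma 3.5 for $Y=Y^\ell$, and let $\Pi=\Pi_{Z^c}$. Put $A=e^\Lambda$. The field $E=GF_\ell$ satisfies
$$E=G_1\big(F_\ell/A+(1-a_0/A)E\big).$$
By Lemma 3.3 we can compute a cellwise constant $\tilde a_0$ with $|\tilde a_0-a_0|\le\delta\le1/2$. The operator $U=\Pi G_1(1-\tilde a_0/A)$ on $Z^c$ has norm at most $1-1/(2A)$, and
$$\|(I-U)\Pi E-\Pi G_1F_\ell/A\|\le2\delta\|F\|.$$
Hence $(I-U)^{-1}\Pi G_1F_\ell/A$ is within $(4A+1)\delta\|F\|$ of $E$.

For $i_0=\lceil C_\Gamma L\rceil$, the product
$$\prod_{i<i_0}(I+U^{2^i})=\sum_{i<2^{i_0}}U^i$$
is within $\delta$ of $(I-U)^{-1}$. Computing it costs $m^3$ times a polylogarithmic factor. Since both $Z^c$ and $Z$ are local, the projection from $Z^c$ to $Z$ costs $N$ times a polylogarithmic factor.

Together with (3.8), this proves (i)–(iii). All operators used have norm at most $e^{CL}$ and all bases are orthonormal, which gives (iv). ∎

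### 3.3 Approximation by deep ReLU neural networks

A vector $y\in\mathbb R^{(r+1)^dN}$ of nodal values of level $k$ is *$\ell$-admissible* if its entries at the nodes of any one cube of $\mathcal Q_\ell$ differ by at most one. No relation is required between different cubes of $\mathcal Q_\ell$.

**Theorem 3.7.** *Let $0\le\ell\le k$, $0<\varepsilon\le1/2$ and $L=\log(2N/\varepsilon)$. There are a deep ReLU neural network $\boldsymbol\phi=(\phi_i)_{i=0}^J$ on $\mathbb R^{(r+1)^dN}$ and functions $v_1,\dots,v_J\in V$ such that:*

*(i) $\phi_0(y)=\min y$ and $J\le CNL^c$;*

*(ii) $\operatorname{size}(\boldsymbol\phi)\le C(N+m^3)L^c$;*

*(iii) $\operatorname{depth}(\boldsymbol\phi)\le CL^c$;*

*(iv) $\big\|\sum_{i=1}^Jv_i\phi_i(y)\big\|_V\le C$ for every $y$;*

*(v) for every $\ell$-admissible $y$,*
$$\Big\|e^{\min y}u(b_y)-\sum_{i=1}^Jv_i\phi_i(y)\Big\|_V\le\varepsilon .$$

*The constants $C$ and $c$ depend only on $d$ and $r$.*

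*Proof.* Put $\varepsilon'=e^{-\lambda}\varepsilon/3$. Choose $\kappa$ with $\log\kappa\le CL$ so that the bound in Lemma 3.2 is at most $\varepsilon'$. Put $\Lambda=\log\kappa+2\lambda$.

**Step 1. Reduction to a bounded set of parameters.** For $\tau\in\mathcal Q_\ell$, let $c_\tau$ be the least entry of $y$ at the nodes in $\tau$. Define
$$s_\tau=\min(c_\tau-\min y,\log\kappa),\qquad t_i=\min(y_i-c_\tau,1)\quad\text{for the nodes }i\text{ in }\tau .$$
A network of size $CN$ and depth $CL$ computes these numbers and $\min y$ exactly.

Put $p=\lambda+b_t$, so that $0\le p\le2\lambda$. On each $\tau\in\mathcal Q_\ell$ define
$$a=e^{s_\tau+p},\qquad a_0=e^{s_\tau+2\lambda}.$$
For every $y$ we have $a\in\mathcal A_k$ and $e^{-2\lambda}\le a/a_0\le1$.

If $y$ is admissible, then $\exp(b_y-\min y+\lambda)=e^{c_\tau-\min y}e^p$ on $\tau$. This is a regular coefficient, and $a$ is its truncation at $\kappa$. Lemma 3.2 gives
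$$\|e^{\min y-\lambda}u(b_y)-u_a\|_V\le\varepsilon'. \tag{3.9}$$

**Step 2. Approximation of $E=\nabla u_a$ by a program.** We use a reference-medium iteration as in [16], with $a_0$ as the reference. Let $F_0=\nabla u_1$, where $u_1$ is the solution for the coefficient $1$. Then $\|F_0\|\le1$ and
$$E=G_aF_0=G_{a_0}(F_0+gE),\qquad g:=a_0-a .$$
Apply Lemma 3.5 at level $k$ to the span of the fields $1_QF_0$, $Q\in\mathcal Q_k$. It gives a local space $Z$, independent of $y$, with $\|E-\Pi_ZE\|\le\delta$.

On each $Q\in\mathcal Q_k$, Lemma 3.3 approximates $g$ within $\delta$ in $L_\infty(Q)$ by $\tilde g=\sum_\nu T_\nu g_\nu$. The variables of $T_\nu$ are $\log a_0|_Q$ and the nodal values of $\log a|_Q$, and the $g_\nu\in L_\infty(Q)$ are fixed. Let $Z'_Q$ be the span of $1_QF_0$ and the spaces $g_\nu Z_Q$. With $\tilde G$ from Lemma 3.6, define
$$E^0=0,\qquad E^{i+1}=\tilde G(F_0+\tilde gE^i)\in Z .$$

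The projection $\Pi_Z$ commutes with multiplication by $a_0$, so it is orthogonal for $\|\cdot\|_{a_0}$. The same is true of $G_{a_0}(a_0\,\cdot)$. Since $0\le g/a_0\le\vartheta:=1-e^{-2\lambda}$, the operator $\Pi_ZG_{a_0}(g\,\cdot)$ has norm at most $\vartheta$ for $\|\cdot\|_{a_0}$. Moreover,
$$\big\|E^{i+1}-E-\Pi_ZG_{a_0}\big(g(E^i-E)\big)\big\|\le e^{CL}\delta(1+\|E^i\|).$$
Thus $e_i=\|E^i-E\|_{a_0}$ satisfies
$$e_{i+1}\le\vartheta e_i+e^{CL}\delta(1+e_i),\qquad e_0\le e^{\Lambda/2}.$$

Now fix $\Gamma=\Gamma(d,r)$ so large that $e^{CL}\delta\le(1-\vartheta)\varepsilon'/4$. Then
$$e_i\le\Big(\frac{1+\vartheta}2\Big)^ie^{\Lambda/2}+\frac{\varepsilon'}2 ,$$
and hence $\|E^{i_1}-E\|\le\varepsilon'$ for some $i_1\le CL$ independent of $y$.

By Lemma 3.6, the coordinates of $E^{i_1}$ are computed from the numbers $s_\tau$ and $t_i$ by a program with at most $CL^c$ stages and cost at most $C(N+m^3)L^c$. Its coefficients and quantities are bounded by $e^{CL}$.

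**Step 3. The network.** Let $z_1,\dots,z_J$ be the orthonormal basis of $Z$, so that $J\le CNL^c$. Apply Lemma 2.3 to the program of Step 2 with accuracy $\varepsilon'/J$, and compose the result with the network of Step 1. The resulting network satisfies (i)–(iii), and for every $y$,
$$\Big\|E-\sum_{i=1}^J\phi_i(y)z_i\Big\|\le2\varepsilon' .$$
Define $v_i\in V$ by $\nabla v_i=e^\lambda G_1z_i$. Since $G_1$ is the orthogonal projection onto $\nabla V$,
$$\Big\|e^\lambda u_a-\sum_{i=1}^Jv_i\phi_i(y)\Big\|_V\le\frac{2\varepsilon}3 .$$
As $\|u_a\|_V\le1$, this proves (iv). Together with (3.9), it proves (v). ∎

## 4 Applications to parametric elliptic PDEs

### 4.1 Application to piecewise constant inputs

Let $r=0$, so that $b_y=\sum_{Q\in\mathcal Q_k}y_Q1_Q$. Put $\hat u(y)=e^{\min y}u(b_y)$. Let $w_Q\in H_0^1(Q)$ solve $-\Delta w_Q=f$ in $Q$.

**Theorem 4.1.** *Let $0<\varepsilon\le1/2$ and $L=\log(2N/\varepsilon)$. There is an approximant (1.2) with $\phi_0(y)=\min y$ such that:*

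*(i) $J\le CNL^c$, the size is at most $CN^3L^c$, and the depth is at most $CL^c$;*

*(ii) $\sup_{y\in\mathbb R^N}\big\|\hat u(y)-\sum_{i=1}^Jv_i\phi_i(y)\big\|_V\le\varepsilon$;*

*(iii) if $f=1$, then $\|u(b_y)-\Phi(y)\|_V\le\varepsilon\|u(b_y)\|_V$ for all $y\in\mathbb R^N$.*

*The constants $C$ and $c$ depend only on $d$.*

*Proof.* Take $\ell=k$ in Theorem 3.7. Every $y$ is then admissible, which gives (i) and (ii).

If $y_Q=\min y$, testing the equation for $\hat u(y)$ with $w_Q$ gives $\|\hat u(y)\|_V\ge\|w_Q\|_V$. For $f=1$, scaling shows that $\|w_Q\|_V=cN^{-1/2-1/d}$. Multiplying $\varepsilon$ by this number proves (iii) and changes $L$ by a bounded factor. ∎

The factor $N$ in the bound for $J$ cannot be avoided. Moreover, Hermite gpc expansions have no comparable convergence uniformly in the variance.

**Proposition 4.2.** *Let $k\ge1$.*

*(i) Let $f=1$. A linear space that approximates every $u(b_y)$ with relative error at most $1/2$ has dimension at least $3N/4$.*

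*(ii) Let $f\ne0$ and $s>1/2$, and let $\gamma$ be the standard Gaussian measure on $\mathbb R^N$. The best $n$-term Hermite approximation errors of $y\mapsto\hat u(\sigma y)$ in $L_2(\mathbb R^N,V,\gamma)$ are not $O(n^{-s})$ uniformly in $\sigma\ge1$.*

*Proof.* Suppose that $y_Q$ is the strict minimum of $y$, and let $\sigma\to\infty$. The coefficient for $\hat u(\sigma y)$ equals one on $Q$ and tends to infinity elsewhere. By the energy bound, every weak limit point of $\hat u(\sigma y)$ has zero gradient on the connected set $D\setminus\overline Q$. It therefore lies in $H_0^1(Q)$, and so equals $w_Q$. Since
$$\|\hat u(\sigma y)\|_V^2\le\int f\hat u(\sigma y)\to\|w_Q\|_V^2,$$
the convergence is strong.

For (i), the normalized functions $w_Q$ are orthonormal, and each has a projection of squared norm at least $3/4$ onto the space. The sum of these squared norms is at most the dimension.

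For (ii), a uniform bound would pass by dominated convergence to the limit $\sum_Q1_{\{y_Q=\min y\}}w_Q$. Since $s>1/2$, the norms of its Hermite coefficients would be summable. By Cramér's inequality, the normalized Hermite polynomials are bounded by $C^Ne^{|y|^2/4}$. The limit would thus agree almost everywhere with a continuous function, which it does not. ∎

### 4.2 Application to Hölder inputs

From now on $\alpha>0$, and constants may also depend on $\alpha$. Put
$$\pi_\alpha=3\max(1,\alpha),\qquad\varepsilon_n=n^{-\alpha/d}(\log n)^c,$$
with $c$ sufficiently large.

For large $n$ we use the network of Theorem 3.7 with $\ell=\lfloor k/3\rfloor$ and $\varepsilon=2^{-\alpha k-1}$. Since $m^3\le N$, its size is at most $C2^{dk}k^{c'}$ for some constant $c'$. Take the largest $k$ for which this bound is at most $n$. Then
$$k^{2\pi_\alpha}2^{-\alpha k}\le C\varepsilon_n,\qquad\big(k^22^{-\ell\min(1,\alpha)}\big)^{\pi_\alpha}\le C\varepsilon_n. \tag{4.1}$$

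We also need a stability estimate that does not involve the contrast. Let $a=e^b$ and $a'=e^{b'}$ with $\|b-b'\|_{L_\infty}\le1$. Then $|a-a'|\le C\|b-b'\|_{L_\infty}\sqrt{aa'}$, and
$$\int a'|\nabla(u_a-u_{a'})|^2=\int(a'-a)\nabla u_a\cdot\nabla(u_a-u_{a'}).$$
Since $\|\nabla u_a\|_a\le e^{-\inf b/2}$, it follows that $\operatorname{err}(b,u(b'))\le C\|b-b'\|_{L_\infty}$. Consequently, if $y$ is $\ell$-admissible and $\|b-b_y\|_{L_\infty}\le1$, then
$$\operatorname{err}(b,\Phi(y))\le C\big(\|b-b_y\|_{L_\infty}+2^{-\alpha k}\big). \tag{4.2}$$

Write $\alpha=r+\beta$ with $0<\beta\le1$, and fix $\ell_0\ge0$. Define
$$K(b)=\max_{\tau\in\mathcal Q_{\ell_0}}\ \inf_{t\in\mathbb R}\|b-t\|_{C^{r,\beta}(\tau)} .$$
This seminorm does not restrict the jumps of $b$ between the cubes of $\mathcal Q_{\ell_0}$.

**Theorem 4.3.** *For $n\ge n_0(d,\alpha,\ell_0)$ there is a deep ReLU neural network whose inputs $y$ are point values of $b$, with the following properties.*

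*(i) Its size is at most $n$, and its depth is at most $C(\log n)^c$.*

*(ii) If $(1+K(b))^{\pi_\alpha}\varepsilon_n\le c_0$, then $\operatorname{err}(b,\Phi(y))\le C(1+K(b))\varepsilon_n$.*

*(iii) For every $b$ with $K(b)<\infty$, $\operatorname{err}(b,\Phi(y))\le C(1+K(b))^{\pi_\alpha}\varepsilon_n$.*

*The constants $C,c,c_0$ depend only on $d$ and $\alpha$.*

*Conversely, let $f\ne0$ and $K>0$. For $n\ge n_0(f)$, every method that uses the values of $b$ at $n$ fixed points has error at least $c_f\min(1,Kn^{-\alpha/d})$ for some $b$ with $K(b)\le K$. Here $c_f>0$ depends only on $f$, $d$ and $\alpha$.*

*Proof.* Let $y$ be the nodal values of $b$. Polynomial interpolation gives $\|b-b_y\|_{L_\infty}\le CK(b)2^{-\alpha k}$. For $\ell\ge\ell_0$, the oscillation of $b$ on a cube of $\mathcal Q_\ell$ is at most $CK(b)2^{-\ell\min(1,\alpha)}$.

By (4.1), both quantities are at most one under the condition in (ii), provided that $c_0$ is small. Then (4.2) proves (ii). If the condition fails, Theorem 3.7(iv) and $\min y\ge\inf b$ give $\operatorname{err}(b,\Phi(y))\le C$. This proves (iii).

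For the converse, choose $j$ with $C_fn\le2^{dj}<2^dC_fn$. Let $\mathcal R\subset\mathcal Q_j$ consist of the cubes that contain none of the $n$ points. Their union omits a set of measure at most $1/C_f$. For $C_f$ large, it therefore carries at least half of $\|\nabla u(0)\|^2$.

Let $\chi_Q$ be the rescaling to $Q$ of a fixed nonzero function $0\le\chi\in C_c^\infty((0,1)^d)$. Put
$$b=t\sum_{Q\in\mathcal R}\chi_Q,\qquad t=c_1\min(1,K2^{-\alpha j}).$$
For $c_1$ small, $K(b)\le K$. Also $\inf b=0$, and the method cannot distinguish $b$ from $0$.

Let $g_Q$ be the mean of $\nabla u(0)$ over $Q$. By cutting off an affine function in each cube, choose $\varphi\in V$ with $\|\varphi\|_V\le C$ and $\nabla\varphi=g_Q$ on $\operatorname{supp}\chi_Q$. Subtracting the two equations gives
$$\int\nabla(u(0)-u(b))\cdot\nabla\varphi=\int(e^b-1)\nabla u(b)\cdot\nabla\varphi=t\sum_{Q\in\mathcal R}\int\chi_Q\nabla u(0)\cdot g_Q+O(t^2).$$
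The cell means converge to $\nabla u(0)$ in $H$ as $j\to\infty$. Hence, for large $n$, the last sum is bounded below by a positive constant depending on $f$. Decreasing $c_1$ if necessary, we obtain $\|u(b)-u(0)\|_V\ge c_ft$. The method makes at least half of this error at $b$ or at $0$. ∎

A network of size $n$ reads at most $n$ inputs, so the lower bound applies to all such networks fed with point values.

### 4.3 Application to lognormal and other random inputs

Let $b(y)=\sum_{j\ge1}y_j\psi_j$ for $y\in\mathbb R^\infty$, and take $r=\lfloor\alpha\rfloor$.

**Assumption A.** Each index $j$ has a level $|j|\in\mathbb N_0$. There are at most $C_02^{di}$ indices of level $i$, and each point of $D$ lies in the supports of at most $C_0$ functions of each level. The functions $\psi_j$ belong to $C^{r+1}(\overline D)$ and satisfy
$$\|\partial^\beta\psi_j\|_{L_\infty}\le2^{(|\beta|-\alpha)|j|},\qquad|\beta|\le r+1 .$$

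Under this assumption, [6] gives every rate below $\alpha/d$ in mean square for independent standard Gaussian parameters. Put
$$K(y)=\sup_j\frac{|y_j|}{1+|j|}.$$

**Theorem 4.4.** *Let Assumption A hold. For every sufficiently large $n$ there is a deep ReLU neural network, reading finitely many of the $y_j$, with the following properties.*

*(i) Its size is at most $n$, and its depth is at most $C(\log n)^c$.*

*(ii) If $y\in\mathbb R^\infty$ and $(1+K(y))^{\pi_\alpha}\varepsilon_n\le c_0$, then $\operatorname{err}(b(y),\Phi(y))\le C(1+K(y))\varepsilon_n$.*

*(iii) For every probability measure $\mu$ on $\mathbb R^\infty$ with $K^{\pi_\alpha}\in L_2(\mu)$,*
$$\big\|\min\{1,\operatorname{err}(b(\cdot),\Phi(\cdot))\}\big\|_{L_2(\mu)}\le C\,\big\|(1+K)^{\pi_\alpha}\big\|_{L_2(\mu)}\,n^{-\alpha/d}(\log n)^c .$$

*The network does not depend on $\mu$. The constants depend only on $d$, $\alpha$ and $C_0$.*

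*Proof.* Let $z$ be the nodal values of level $k$ of $\sum_{|j|\le k}y_j\psi_j$. Each is a linear combination of at most $C_0(k+1)$ inputs. Computing $z$ therefore adds $O(k2^{dk})$ weights, which we absorb in the size bound preceding (4.1). We then feed $z$ to the network of Theorem 3.7.

Estimating the interpolation error level by level gives
$$\|b(y)-b_z\|_{L_\infty}\le CK(y)\sum_{i\ge0}(1+i)2^{-\alpha i}\min\big(1,2^{(r+1)(i-k)}\big)\le CK(y)\,k\,2^{-\alpha k}.$$
Similarly, the entries of $z$ in one cube of $\mathcal Q_\ell$ differ by at most
$$CK(y)\sum_{i\le k}(1+i)2^{-\alpha i}\min(1,2^{i-\ell})\le CK(y)\,k^2\,2^{-\ell\min(1,\alpha)} .$$
Now (4.1) and (4.2) give (ii).

If the condition in (ii) fails, then $1\le c_0^{-1}(1+K(y))^{\pi_\alpha}\varepsilon_n$. Thus $\min\{1,\operatorname{err}\}\le C(1+K(y))^{\pi_\alpha}\varepsilon_n$ whenever $K(y)<\infty$, and integration proves (iii). ∎

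If the $y_j$ are centred Gaussian variables with variances at most $\sigma^2$ and arbitrary correlations, a union bound gives $\|K\|_{L_p(\mu)}\le C_p\sigma$. The constant in (iii) is then $O((1+\sigma)^{\pi_\alpha})$.

The theorem also applies after multiplying such a sequence by an independent scalar random variable with a finite moment of order $2\pi_\alpha$. This includes Student fields with more than $2\pi_\alpha$ degrees of freedom, for which the exponential moments used in the gpc theory are infinite.

## References

1. I. Babuška and R. Lipton. Optimal local approximation spaces for generalized finite element methods with application to multiscale problems. *Multiscale Model. Simul.*, 9:373–406, 2011.
2. M. Bachmayr and A. Cohen. Kolmogorov widths and low-rank approximations of parametric elliptic PDEs. *Math. Comp.*, 86:701–724, 2017.
3. M. Bachmayr, A. Cohen, R. DeVore, and G. Migliorati. Sparse polynomial approximation of parametric elliptic PDEs. Part II: lognormal coefficients. *ESAIM Math. Model. Numer. Anal.*, 51:341–363, 2017.
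4. M. Bebendorf and W. Hackbusch. Existence of $\mathcal H$-matrix approximants to the inverse FE-matrix of elliptic operators with $L^\infty$-coefficients. *Numer. Math.*, 95:1–28, 2003.
5. A. Cohen, W. Dahmen, M. Dolbeault, and A. Somacal. Reduced order modeling for elliptic problems with high contrast diffusion coefficients. *ESAIM Math. Model. Numer. Anal.*, 57:2775–2802, 2023.
6. D. Dũng, V. K. Nguyen, and D. T. Pham. Deep ReLU neural network approximation in Bochner spaces and applications to parametric PDEs. arXiv:2111.05854.
7. D. Gilbarg and N. S. Trudinger. *Elliptic Partial Differential Equations of Second Order*. Springer, 2001.
8. L. Greengard and V. Rokhlin. A fast algorithm for particle simulations. *J. Comput. Phys.*, 73:325–348, 1987.
9. F. Hellman and A. Målqvist. Contrast independent localization of multiscale problems. *Multiscale Model. Simul.*, 15:1325–1355, 2017.
10. R. B. Kellogg. On the Poisson equation with intersecting interfaces. *Applicable Anal.*, 4:101–129, 1974.
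11. G. Kutyniok, P. Petersen, M. Raslan, and R. Schneider. A theoretical analysis of deep neural networks and parametric PDEs. *Constr. Approx.*, 55:73–125, 2022.
12. A. Målqvist and D. Peterseim. Localization of elliptic multiscale problems. *Math. Comp.*, 83:2583–2603, 2014.
13. C. Marcati, M. Marić, C. Schwab, and J. Zech. Neural and spectral operator surrogates on Gaussian spaces. arXiv:2607.08492, 2026.
14. C. Marcati and C. Schwab. Exponential convergence of deep operator networks for elliptic partial differential equations. *SIAM J. Numer. Anal.*, 61:1513–1545, 2023.
15. C. Marcati, C. Schwab, and J. Zech. Sparsity for infinite-parametric holomorphic functions on Gaussian spaces. arXiv:2504.21639, 2025.
16. H. Moulinec and P. Suquet. A numerical method for computing the overall response of nonlinear composites with complex microstructure. *Comput. Methods Appl. Mech. Engrg.*, 157:69–94, 1998.
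17. H. Owhadi. Multigrid with rough coefficients and multiresolution operator decomposition from hierarchical information games. *SIAM Rev.*, 59:99–149, 2017.
18. C. Schwab and J. Zech. Deep learning in high dimension: Neural network expression rates for generalized polynomial chaos expansions in UQ. *Anal. Appl.*, 17:19–55, 2019.
19. C. Schwab and J. Zech. Deep learning in high dimension: Neural network expression rates for analytic functions in $L^2(\mathbb R^d,\gamma_d)$. *SIAM/ASA J. Uncertain. Quantif.*, 11:199–234, 2023.
20. D. Yarotsky. Error bounds for approximations with deep ReLU networks. *Neural Netw.*, 94:103–114, 2017.
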